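# A SHORT PROOF OF RUMP'S VERIFIED BOUNDS FOR LEAST SQUARES PROBLEMS AND UNDERDETERMINED LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rump bounded the error of an arbitrary approximation to a least squares or minimum norm solution in the 1-, 2- and $\infty$-norm. His only hypothesis is that a preconditioned version $X$ of the matrix, or of its transpose, satisfies $\|I-X^TX\|\le\alpha<1$. We derive all five bounds of his two main theorems, with the same constants, from one elementary lemma on the equation $X^TXu=d$. The proof uses no singular values, and no identity or estimate for an inverse or pseudoinverse matrix. For underdetermined systems it also gives a simpler 2-norm bound that is never larger than the original one.

**Key words.** Least squares problems, underdetermined linear system, verified error bounds, residual.

**AMS subject classifications.** 65F20, 65G20

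## 1. Introduction.

Let $A$ be a rectangular matrix with dimensions $m\ge n$, and let $\widetilde x$ approximate the least squares or minimum 2-norm solution $A^+b$ of $Ax=b$. The task is to certify that $A$ has full rank and to bound $A^+b-\widetilde x$ by computable quantities. Following work of Miyajima [4] on underdetermined systems, Rump did this for both problems in $\mathcal O(mn^2)$ operations. His main results are Theorems 3.3 and 4.2 of [7], and we prove both.

The proofs in [7] work with pseudoinverses. For each problem the error is expressed by an identity involving $A^+$, and a product rule passes to the preconditioned matrix. Two lemmas, one for tall and one for wide matrices, then compare the pseudoinverse of that matrix with its transpose. These lemmas rest on a perturbation bound for the inverse and on a singular value estimate from another paper.

Componentwise bounds were given later by Miyajima [5] and Rump [8]; I describe these two papers from memory. The simplest earlier approach known to me is that of [8]. It starts from exact formulas for the error in terms of $(X^TX)^{-1}$. The least squares formula is our equation (4.5) solved for $u$, and (4.2) and (4.3) follow from it quickly, so no new idea is claimed for those two bounds. The usual estimate $\|(X^TX)^{-1}\|\le1/(1-\alpha)$, however, does not directly give the two bounds of [7] with the constant $\alpha/\sqrt{1-\alpha}$. These are the bounds for which [7] needs singular values.

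The present proof is shorter for two reasons. First, both problems reduce to the same equation $X^TXu=d$, and it suffices to estimate its solution vector. One lemma therefore serves for both, and the square root comes from taking the inner product with $u$. Second, the 2-norm bound for underdetermined systems needs no perturbation argument. Although it has the form of a leading term plus a remainder of order $\alpha$, it follows in one line from a plain residual bound.

The tools themselves are classical. Estimate (2.2) is the standard residual bound for square systems, see for example [9, (0.3)]. The inner product argument is standard in the stability theory of saddle point problems [1, 2]. The orthogonal splitting in Section 3 is the geometric content of an identity used in [4] and [7], and (4.5) is a form of the preconditioned normal equations, see for example [6, Section 4].

Matrix norms are the induced ones, and $\mathcal R(\cdot)$ denotes the range. Of $A^+b$ we use only the textbook characterizations (3.1) and (4.1). The data are real; the proofs of the bounds carry over to complex data with conjugate transposes. The conventions for operation counts are given in Section 5.

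## 2. A useful estimate.

**Lemma 2.1.** *Let $X\in\mathbb R^{m\times n}$ satisfy $\|I-X^TX\|_p\le\alpha<1$ for some $p\in\{1,2,\infty\}$. Then $X$ has rank $n$. If $X^TXu=d$, then*

$$\|Mu\|_p\le\|Md\|_p+\alpha\|M\|_p\|u\|_p\quad\text{for every matrix } M \text{ with } n \text{ columns},\tag{2.1}$$

$$\|u\|_p\le\frac{\|d\|_p}{1-\alpha}.\tag{2.2}$$

*For $p=2$ we also have*

$$\sqrt{1-\alpha}\,\|v\|_2\le\|Xv\|_2\quad\text{for all } v\in\mathbb R^n,\tag{2.3}$$

$$\|Xu\|_2\le\|r\|_2+\frac{\|s\|_2}{\sqrt{1-\alpha}}\quad\text{whenever } d=X^Tr+s.\tag{2.4}$$

**Proof.** Put $E:=I-X^TX$. Then $Mu=Md+MEu$, which gives (2.1). The case $M=I$ is (2.2). In particular $Xu=0$ forces $u=0$, so $X$ has rank $n$. For $p=2$, the Cauchy–Schwarz inequality gives first $\|Xv\|_2^2=\|v\|_2^2-v^TEv\ge(1-\alpha)\|v\|_2^2$, and then

$$\|Xu\|_2^2=u^Td=(Xu)^Tr+u^Ts\le\|Xu\|_2\Big(\|r\|_2+\frac{\|s\|_2}{\sqrt{1-\alpha}}\Big).\qquad\square$$

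## 3. Underdetermined linear systems.

If $A\in\mathbb R^{n\times m}$ has rank $n<m$, the minimum 2-norm solution $x=A^+b$ is characterized by

$$Ax=b,\qquad x\in\mathcal R(A^T).\tag{3.1}$$

The following is Theorem 3.3 of [7], with the middle expression in (3.3) added.

**Theorem 3.1.** *Consider $A\in\mathbb R^{n\times m}$ with $n<m$, $S\in\mathbb R^{n\times n}$ and $p\in\{1,2,\infty\}$ such that $Y:=SA$ satisfies $\|I-YY^T\|_p\le\alpha<1$. For arbitrary $\widetilde x\in\mathbb R^m$ and $\widetilde w,b\in\mathbb R^n$ put*

$$\rho_{\widetilde w}:=\widetilde x-A^T\widetilde w,\qquad\rho_{\widetilde x}:=A\widetilde x-b.$$

*Then $A$ has rank $n$. If $p\in\{1,\infty\}$, then*

$$\|A^+b-\widetilde x\|_p\le\sqrt m\,\|\rho_{\widetilde w}\|_p+\|Y^TS\rho_{\widetilde x}\|_p+\frac{\alpha\|Y^T\|_p}{1-\alpha}\|S\rho_{\widetilde x}\|_p.\tag{3.2}$$

*If $p=2$, then*

$$\|A^+b-\widetilde x\|_2\le\Big(\|\rho_{\widetilde w}\|_2^2+\frac{\|S\rho_{\widetilde x}\|_2^2}{1-\alpha}\Big)^{1/2}\le\|\rho_{\widetilde w}\|_2+\|Y^TS\rho_{\widetilde x}\|_2+\frac{\alpha\|S\rho_{\widetilde x}\|_2}{\sqrt{1-\alpha}}.\tag{3.3}$$

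**Remark.** The middle expression in (3.3) uses the same two residual norms as Miyajima's bound in [4]. Unlike that bound, it does not require the orthogonal factor of a QR-decomposition.

**Proof.** By Lemma 2.1, $X:=Y^T=A^TS^T$ has rank $n$. Hence so do $A$ and $S$, and $\mathcal R(X)=\mathcal R(A^T)$. Let $x:=A^+b$ and split the error orthogonally:

$$\widetilde x-x=z+Xu,\qquad X^Tz=0.$$

Multiplication by $X^T=SA$ gives $X^TXu=s$, where $s:=S\rho_{\widetilde x}$. The vector $\rho_{\widetilde w}-z=Xu+x-A^T\widetilde w$ lies in $\mathcal R(X)$ and is thus orthogonal to $z$. Therefore $\|z\|_2\le\|\rho_{\widetilde w}\|_2$.

Let $p\in\{1,\infty\}$. We have $\|z\|_\infty\le\|\rho_{\widetilde w}\|_2\le\sqrt m\,\|\rho_{\widetilde w}\|_\infty$ and $\|z\|_1\le\sqrt m\,\|z\|_2\le\sqrt m\,\|\rho_{\widetilde w}\|_1$. Bounding $\|Xu\|_p$ by (2.1) and (2.2), with $M=X$ and $d=s$, gives (3.2).

Let $p=2$. By (2.4) with $r=0$ and (2.3) with $v=s$,

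$$\|Xu\|_2\le\frac{\|s\|_2}{\sqrt{1-\alpha}}=\sqrt{1-\alpha}\,\|s\|_2+\frac{\alpha\|s\|_2}{\sqrt{1-\alpha}}\le\|Xs\|_2+\frac{\alpha\|s\|_2}{\sqrt{1-\alpha}}.$$

Since $\|\widetilde x-x\|_2^2=\|z\|_2^2+\|Xu\|_2^2$, both inequalities in (3.3) follow. □

## 4. Least squares problems.

If $A\in\mathbb R^{m\times n}$ has rank $n\le m$, the least squares solution $x=A^+b$ is characterized by

$$A^TAx=A^Tb.\tag{4.1}$$

The following is Theorem 4.2 of [7].

**Theorem 4.1.** *Consider $A\in\mathbb R^{m\times n}$ with $m\ge n$, $S\in\mathbb R^{n\times n}$ and $p\in\{1,2,\infty\}$ such that $X:=AS$ satisfies $\|I-X^TX\|_p\le\alpha<1$. For arbitrary $\widetilde x\in\mathbb R^n$ and $\widetilde w,b\in\mathbb R^m$ put*

$$\rho_{\widetilde x}:=A\widetilde x-\widetilde w-b,\qquad\rho_{\widetilde w}:=A^T\widetilde w.$$

*Then $A$ has rank $n$, and*

$$\|\widetilde x-A^+b\|_p\le\frac{\|S\|_p}{1-\alpha}\big(\|X^T\rho_{\widetilde x}\|_p+\|S^T\rho_{\widetilde w}\|_p\big),\tag{4.2}$$

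$$\|\widetilde x-A^+b\|_p\le\|SX^T\rho_{\widetilde x}\|_p+\|SS^T\rho_{\widetilde w}\|_p+\frac{\alpha\|S\|_p}{1-\alpha}\big(\|X^T\rho_{\widetilde x}\|_p+\|S^T\rho_{\widetilde w}\|_p\big).\tag{4.3}$$

*If $p=2$, then also*

$$\|\widetilde x-A^+b\|_2\le\|SX^T\rho_{\widetilde x}\|_2+\|SS^T\rho_{\widetilde w}\|_2+\alpha\|S\|_2\Big(\frac{\|\rho_{\widetilde x}\|_2}{\sqrt{1-\alpha}}+\frac{\|S^T\rho_{\widetilde w}\|_2}{1-\alpha}\Big).\tag{4.4}$$

**Proof.** By Lemma 2.1, $X$ has rank $n$, and hence so do $A$ and $S$. We may therefore write $\widetilde x-A^+b=Su$. By (4.1),

$$X^TXu=S^TA^T(A\widetilde x-b)=X^T\rho_{\widetilde x}+S^T\rho_{\widetilde w}.\tag{4.5}$$

Now $\|Su\|_p\le\|S\|_p\|u\|_p$ and (2.2) give (4.2). Moreover, (2.1) with $M=S$ yields

$$\|Su\|_p\le\|SX^T\rho_{\widetilde x}\|_p+\|SS^T\rho_{\widetilde w}\|_p+\alpha\|S\|_p\|u\|_p.$$

Inserting (2.2) gives (4.3). For $p=2$, use instead $\|u\|_2\le\|Xu\|_2/\sqrt{1-\alpha}$ from (2.3), followed by (2.4) with $r=\rho_{\widetilde x}$ and $s=S^T\rho_{\widetilde w}$. This gives (4.4). □

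## 5. Performance aspects.

Both theorems in [7] also state that the bounds can be evaluated in $4mn^2+\frac43n^3+\mathcal O(m^2)$ operations when $S$ comes from a QR-decomposition. To confirm this, let $R$ be the computed triangular factor of $A^T$ in Section 3, or of $A$ in Section 4. Compute a triangular approximate inverse $S$ of $R^T$ or $R$, respectively, by substitution. Up to terms of order $mn$, the standard counts [3] are as follows, with $X=Y^T$ in the underdetermined case.

| Step | Operations |
|---|---|
| $R$ by Householder transformations | $2mn^2-\frac23n^3$ |
| the triangular matrix $S$ | $\frac13n^3$ |
| $X$, a product with a triangular factor | $mn^2$ |
| the symmetric matrix $I-X^TX$ | $mn^2$ |

What remains is a fixed number of matrix-vector products and norms, at a cost of $\mathcal O(mn)$. Spectral norms of matrices cannot in general be evaluated exactly in finitely many operations. In this count they are replaced by upper bounds such as $(\|M\|_1\|M\|_\infty)^{1/2}$, which equals $\|M\|_\infty$ for symmetric $M$; compare [7, (2.1)].

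The total is $4mn^2-\frac13n^3+\mathcal O(mn)$, which is within the stated count because $n\le m$. This count refers to evaluating the formulas. The control of rounding errors is a separate matter, treated in [7, Section 6], and is unaffected by the change of proof.

## 6. Summary.

Under the hypothesis $\|I-X^TX\|_p\le\alpha<1$ with $p\in\{1,2,\infty\}$, the five bounds in the two main theorems of [7] reduce to estimates for the solution of $X^TXu=d$. Writing this equation as $u=d+(I-X^TX)u$ gives the constant $1/(1-\alpha)$, and multiplying it by $u^T$ gives the constant $1/\sqrt{1-\alpha}$. For underdetermined systems in the 2-norm, the second step together with Pythagoras' theorem gives a bound at least as sharp as the original one.
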